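# Statistical Accuracy per Projection on an Intersection of Convex Sets: Geometric with Symmetry, Quadratic without

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in an intersection of closed convex sets in $\mathbb R^d$ is observed in Gaussian noise of level $\sigma$. The estimator can access the sets only through $Q$ rounds of individual projections. Let $\kappa$ be their linear regularity constant, and let $\epsilon^2$ be the entropy-integral bound on the risk of exact least squares. If the sets share a symmetry, for instance if each is symmetric about the origin, we give an algorithm with risk $O(\epsilon^2+\sigma^2d\,2^{-Q/(5\kappa)})$. The generic guarantee from accelerated optimization is $O(\epsilon^2+\sigma^2d\kappa^2/Q^2)$. We prove lower bounds for all randomized algorithms when $\kappa\ge8$ and $d$ is large relative to $Q$. The geometric rate is optimal up to the constant in the exponent. Without symmetry the quadratic rate is optimal for $Q\ge\kappa^2$, provided $\epsilon^2\ge6\sigma^2Q$.

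*Key words*: computational-statistical trade-off, convex constraints, projection methods, oracle complexity, metric entropy

## 1. Introduction

Many estimators are defined by several convex constraints. Each constraint is easy to project on, while their intersection is not. Chen (manuscript) asks how much statistical accuracy a given number of iterations buys for such estimators, measured on a continuous scale. That work gives upper bounds by carrying the optimization error of a splitting method through the statistical analysis.

Two questions remain. What is the best accuracy that any algorithm can reach with a given number of projections? And is it necessary to pay the worst-case cost of the optimization problem?

We study both questions in Gaussian denoising. The answer depends on symmetry, which does not enter the usual convergence bounds. For norm balls and other symmetric constraints, the excess risk can be made to fall geometrically, without assuming polyhedrality or curvature. For general convex constraints the optimal decay is quadratic, in the range stated below.

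### 1.1. Our Framework

A *system* consists of closed convex sets $C_1,\dots,C_J\subset\mathbb R^d$ whose intersection $C$ contains the origin. We observe
$$y=\theta+\sigma g,\qquad \theta\in C,\quad g\sim N(0,I_d).$$
In one *round*, an algorithm chooses $q_1,\dots,q_J$ and receives the projections $P_{C_1}q_1,\dots,P_{C_J}q_J$. It may be adaptive and randomized, and all other computation is free. After $Q$ rounds it returns $\hat\theta$. Its risk is $\mathbb E\|\hat\theta-\theta\|^2$.

**Geometry.** Let
$$\Delta(x)=\Big(\frac1J\sum_j\operatorname{dist}(x,C_j)^2\Big)^{1/2}.$$
For $\kappa\ge1$, the system is *$\kappa$-regular* if $\operatorname{dist}(x,C)\le\kappa\Delta(x)$ for all $x$. This is linear regularity (Bauschke and Borwein 1996). It holds with $\kappa=\sqrt J\,R/r$ when $C$ lies between concentric balls of radii $r$ and $R$. That ratio is, up to a constant, the geometric quantity in Chen's bounds.

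**Statistical complexity.** Define the local entropy
$$H(t)=\sup_{\theta\in C}\log N\big(C\cap(\theta+tB),\,t/8\big).$$
It is nonincreasing, by convexity. We call $\epsilon$ *admissible* for a nonincreasing function $h$ if
$$\epsilon\ge\sigma\qquad\text{and}\qquad\sigma\int_0^\epsilon\sqrt{h(t)}\,dt\le\epsilon^2.\tag{1}$$
For $h=H$ this is a local form of the classical condition (Birgé and Massart 1993) under which the least squares estimator $P_Cy$ has risk $O(\epsilon^2)$.

**Symmetry.** The system is *symmetric* if some group $G$ of orthogonal maps leaves each $C_j$ invariant, and the origin is the only point of $C$ fixed by $G$.

EXAMPLE 1. Balls of norms or seminorms form a symmetric system with $G=\{\pm I\}$. This includes the nuclear norm ball and the cube used in 1-bit matrix completion.

EXAMPLE 2. After translation by a known center, two further systems are symmetric. Correlation matrices are the positive semidefinite matrices with unit diagonal, and $G$ acts by conjugation with diagonal sign matrices. Doubly stochastic matrices are both row and column stochastic, and $G$ permutes rows and columns.

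Let $\mathcal R_{\rm cvx}(Q)$ be the minimax risk of $Q$-round algorithms. The worst case is taken over all $\kappa$-regular systems for which $\epsilon$ is admissible for $H$, and over all $\theta\in C$. Let $\mathcal R_{\rm sym}(Q)$ be the same quantity for symmetric systems. Up to absolute constant factors, we have the following bounds.

| | Upper bound | Lower bound |
|---|---|---|
| $\mathcal R_{\rm sym}(Q)$ | $\epsilon^2+\sigma^2d\,2^{-Q/(5\kappa)}$ (Theorem 1) | $\epsilon^2+\sigma^2d\,e^{-10Q/\kappa}$ (Theorem 2) |
| $\mathcal R_{\rm cvx}(Q)$ | $\epsilon^2+\sigma^2d\kappa^2/Q^2$ (Proposition 2) | $\epsilon^2+\sigma^2d\kappa^2/Q^2$ (Theorem 3) |

The upper bounds hold for all parameters. The lower bounds need $\kappa\ge8$, $4\le\epsilon^2/\sigma^2\le d$, and a dimension that is large relative to $Q$, as specified in the theorems. The second lower bound also needs $Q\ge\kappa^2$ and $\epsilon^2\ge6\sigma^2Q$.

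For example, fix $\kappa\ge8$ and let $\epsilon^2=\sigma^2\sqrt d$. Reaching a fixed, sufficiently large multiple of $\epsilon^2$ takes $\Theta(\log d)$ rounds with symmetry and $\Theta(d^{1/4})$ rounds without it.

The fast algorithm never solves a projection problem accurately. It moves the data roughly into a large dilation of $C$, treats the result as new data, halves the dilation, and repeats. Each stage is nonexpansive, so the remaining noise stays sub-Gaussian, and symmetry keeps it centered. A centered sub-Gaussian vector that lies near a set of small entropy must be short. Meanwhile, the dilation limits how much signal each stage can remove.

### 1.2. Related Literature

For projection onto an intersection, the ADMM analysis of Chen (manuscript) gives squared error $O(1/Q)$. Accelerated dual and primal-dual methods give $O(1/Q^2)$ (Beck and Teboulle 2014, Chambolle and Pock 2015, Kundu et al. 2018). Proposition 2 is this known rate in our notation. Geometric convergence to the projection is known under more structure, such as polyhedrality (Deutsch and Hundal 1994). Linear regularity gives geometric convergence to *some* feasible point (Bauschke and Borwein 1996), but that point need not be a good estimator.

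On the statistical side, Chandrasekaran and Jordan (2013) trade time for accuracy in denoising by relaxing the constraint set. Agarwal et al. (2012) and Oymak et al. (2018) prove geometric convergence to statistical precision when exact projection onto the whole constraint set is available. Giryes et al. (2018) study inexact projections. Celentano et al. (2020) prove lower bounds in which the counted operation is multiplication by a data matrix. We know of no earlier geometric rate for the risk, nor of statistical lower bounds, for general systems accessed by individual projections.

Several ingredients are borrowed.

- The inner loop is Peaceman–Rachford splitting (Lions and Mercier 1979) in the product space of Pierra (1984). Its ergodic feasibility rate is standard (Davis and Yin 2016).
- Shrinking dilations resemble continuation for the Lasso (Hale et al. 2008).
- Kur et al. (2023) combine Lipschitz concentration with entropy to bound the variance of least squares. We use a related argument at every scale.
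- Theorem 2 uses a Krylov reduction in the spirit of Chewi et al. (2023), and the extrapolation design of Hoel and Levine (1964). Worst-case projection query bounds for pairs of subspaces are studied in arXiv:2612.48343.
- Theorem 3 uses randomly rotated chains, as in Nemirovski (1994) and Woodworth and Srebro (2016). Here the chain must remain hidden although the data are correlated with all of it.

### 1.3. Organization of the Paper

Section 2 gives the algorithm and the upper bounds. Section 3 gives the lower bounds and the overall result. Sections 4 and 5 contain applications, and Section 6 discusses limitations. Proofs follow the references.

### 1.4. Notation and Definition

The norm is Euclidean and $B$ is its unit ball. $N(M,r)$ is the least number of closed balls of radius $r$ covering $M$. The Gaussian width is $\omega(M)=\mathbb E\sup_{x\in M}\langle g,x\rangle$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We write
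$$H_0(t)=\log N(C\cap tB,t/8)\le H(t).$$
For a symmetric system, $W$ denotes the subspace fixed by $G$. Averaging over the closure of $G$ shows that $P_W\theta\in C$ for $\theta\in C$. Hence $C\subset W^\perp$.

## 2. General Framework

### 2.1. Statistical-Optimization Interplay

Our first result bounds the risk of a class of procedures by their behavior on pure noise.

**PROPOSITION 1.** *Let the system be symmetric. Let $F_0,\dots,F_{L-1}$ be nonexpansive maps that commute with $G$, and suppose $F_\ell$ fixes every point of $2^\ell C$. Define*
$$x_L=y,\quad x_\ell=F_\ell(x_{\ell+1}),\qquad b_L=\sigma g,\quad b_\ell=F_\ell(b_{\ell+1}).$$
*Then for every $\theta\in C$,*
$$\mathbb E\|x_0-\theta\|^2\le44\sum_{\ell=0}^L2^{-\ell}\,\mathbb E\|b_\ell\|^2.$$

REMARK 1. No objective function appears here. The right side does not depend on $\theta$, so it can be estimated by simulation when $\sigma$ is known.

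### 2.2. Template Algorithm

The algorithm has two integer parameters, $L\ge0$ and $K\ge1$.

**Outer loop.** Set $x_L=y$. For $\ell=L-1,\dots,0$, set $x_\ell=T_{2^\ell}(x_{\ell+1})$. Return $\hat\theta=x_0$.

**Inner loop, computing $T_s(x)$.** Set $u_j^0=x$ for every $j$. For $k=0,\dots,K-1$, set
$$p_j^k=P_{sC_j}u_j^k,\qquad v_j^k=2p_j^k-u_j^k,\qquad u_j^{k+1}=\frac2J\sum_iv_i^k-v_j^k.$$
Return $T_s(x)=\frac1{JK}\sum_{j,k}p_j^k$.

Since $P_{sC_j}u=sP_{C_j}(u/s)$, the algorithm uses $KL$ rounds.

**LEMMA 1.** *For $s>0$, the map $T_s$ is nonexpansive and fixes every point of $sC$. It commutes with each orthogonal map that preserves all the $C_j$. Moreover,*
$$\Delta\big(T_s(x)/s\big)\le\frac{\operatorname{dist}(x/s,C)}{2K}.$$

### 2.3. Convergence Analysis

We first state the guarantee without assuming regularity. Let
$$D_K(t)=\{v\in B:\ \Delta(tv)\le t/(2K)\}.$$
This is the approximate intersection at scale $t$, rescaled to the unit ball. Let $H_K(t)\in[0,\infty]$ be the logarithm of the least number of balls of radius $1/4$, centered in $W^\perp$, that cover $D_K(t)$. Since $\Delta$ is convex and $\Delta(0)=0$, both $D_K$ and $H_K$ are nonincreasing in $t$.

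**THEOREM 1 (Geometric rate).** *Let the system be symmetric, and let $\epsilon$ be admissible for $H_K$. Then for every $\theta\in C$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le51\cdot2^{-L}\sigma^2d+1408\,\epsilon^2.$$
*If the system is $\kappa$-regular and $K\ge4\kappa$, then $H_K\le H_0\le H$. Consequently,*
$$\mathcal R_{\rm sym}(Q)\le c\big(\epsilon^2+\sigma^2d\,2^{-Q/(5\kappa)}\big).$$

**COROLLARY 1.** *Let the system be symmetric and $\kappa$-regular, and let $K\ge4\kappa$. If $\epsilon_*\ge\sigma$ and $\sigma\,\omega(C\cap\epsilon_*B)\le\epsilon_*^2$, then*
$$\sup_{\theta\in C}\mathbb E\|\hat\theta-\theta\|^2\le c\Big(2^{-L}\sigma^2d+\epsilon_*^2\log\big(e+\sigma^2d/\epsilon_*^2\big)\Big).$$

REMARK 2. The algorithm does not use $\sigma$, $G$ or the entropy. With $L=\lceil\log_2d\rceil$ and $K=\lfloor Q/L\rfloor$, it does not use $\kappa$ either. It then has risk $O(\epsilon^2)$ as soon as $Q\ge5\kappa L$.

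REMARK 3. Suppose the least admissible $\epsilon$ for $H$ is a sufficiently large multiple of $\sigma$, and the integral in (1) is of order $\epsilon\sqrt{H(\epsilon)}$. This is typical when $H(t)$ behaves like $t^{-p}$ with $p<2$. Fano's inequality then shows that $\epsilon^2$ is the minimax rate over $C$ with unlimited computation (see Neykov 2023).

### 2.4. Systems without Symmetry

**PROPOSITION 2.** *For every $\kappa$-regular system, $Q$ rounds of accelerated dual proximal gradient produce a point $x$ with*
$$\|x-P_Cy\|\le\frac{2\kappa\operatorname{dist}(y,C)}{Q+1}.$$
*Consequently, $\mathcal R_{\rm cvx}(Q)\le c(\epsilon^2+\sigma^2d\kappa^2/Q^2)$ for $Q\ge1$.*

## 3. Lower Bounds

Both lower bounds use two sets. They hold even if the algorithm knows the sets and $\theta$ up to a common rotation. Throughout this section, $c_0$ is a sufficiently large absolute constant.

### 3.1. Symmetric Systems

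**THEOREM 2.** *Suppose $\kappa\ge8$, $Q\ge1$, $d\ge c_0Q^2$ and $d\,e^{-10Q/\kappa}\ge512Q$. For every $Q$-round algorithm, there are a $\kappa$-regular pair of subspaces meeting in a line and a point $\theta$ on that line such that*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\sigma^2d}{384}\,e^{-10Q/\kappa}.$$
*In particular, this bounds $\mathcal R_{\rm sym}(Q)$ from below whenever $\epsilon\ge2\sigma$.*

### 3.2. General Systems

**THEOREM 3.** *Suppose $\kappa\ge8$, $Q\ge\kappa^2$ and $\kappa^2d\ge c_0Q^3\log Q$. For every $Q$-round algorithm, there are a $\kappa$-regular pair of closed convex cones with $\dim C=2Q$ and a point $\theta\in C$ such that*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\sigma^2d\kappa^2}{c\,Q^2}.$$
*In particular, this bounds $\mathcal R_{\rm cvx}(Q)$ from below whenever $\epsilon^2\ge6\sigma^2Q$.*

REMARK 4. Exact least squares has risk at most $\sigma^2$ on the systems of Theorem 2, and at most $2Q\sigma^2$ on those of Theorem 3. The term $\epsilon^2$ in the table needs no oracle argument. For $4\le\epsilon^2/\sigma^2\le d$, take all sets equal to a subspace of dimension $\lfloor\epsilon^2/(3\sigma^2)\rfloor$.

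REMARK 5. Parallel queries do not help in Theorem 3. Its proof allows $M$ queries per round if $\log Q$ is replaced by $\log(MQ)$.

### 3.3. Overall Result

Let $\nu=\epsilon^2/\sigma^2$. For a constant $A$, let $Q_{\rm sym}$ and $Q_{\rm cvx}$ be the least $Q$ for which the corresponding minimax risk is at most $A\epsilon^2$.

**THEOREM 4.** *For every sufficiently large $A$ there is a constant $c_A$ with the following property. If $\kappa\ge8$, $d\ge3$ and*
$$(\kappa^2d)^{1/3}\log d\le\nu\le\frac{d}{c_A\kappa^2},$$
*then, up to factors depending only on $A$,*
$$Q_{\rm sym}\asymp\kappa\log(d/\nu),\qquad Q_{\rm cvx}\asymp\kappa\sqrt{d/\nu}.$$

## 4. Application to Total Variation Constraints

Let $\theta$ be an array on $\{1,\dots,n\}^J$, with $n,J\ge2$ and $d=n^J$. Let $\nabla_j$ take differences along axis $j$. For $a>0$, put $C_j=\{\theta:\|\nabla_j\theta\|_1\le a\}$. Projection onto $C_j$ consists of one-dimensional problems that share a single multiplier.

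**COROLLARY 2.** *This system is symmetric and $J$-regular. With $K=4J$ and $L=\lceil\log_2d\rceil$, the risk is at most $c_J(\sigma^2+\sigma a\log d)\log d$, where $c_J$ depends only on $J$. For $\sigma\le a\le\sigma d$, this is within a factor $O_J(\log^2d)$ of the minimax risk.*

Specialized fast estimators exist for this model. The corollary shows that $O_J(\log d)$ generic sweeps already exploit all the constraints jointly. The bound of Proposition 2 needs a polynomial number of sweeps when $a/\sigma$ is polynomially smaller than $d$.

## 5. Application to 1-Bit Measurements

Let $a_1,\dots,a_n$ be independent $N(0,I_d)$ vectors. We observe independent signs with $\mathbb P(Y_i=1\mid a_i)=l(\langle a_i,\theta\rangle)$. The link $l$ is nondecreasing and $1/2$-Lipschitz, and may be unknown. Following Plan et al. (2017), form $z=n^{-1}\sum_iY_ia_i$. Stein's identity gives $\mathbb Ez=\mu\theta$ for some $\mu\in[0,1]$.

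**COROLLARY 3.** *Let the system be symmetric and $\kappa$-regular, let $\theta\in C$, and let $K\ge4\kappa$. Let $\epsilon$ be admissible for $H_0$ with $\sigma=n^{-1/2}$. The algorithm applied to $z$ satisfies*
$$\mathbb E\|\hat\theta-\mu\theta\|^2\le c\big(\epsilon^2+2^{-L}d/n\big).$$

## 6. Discussion

For symmetric systems, the cost of reaching the entropy-integral bound grows only logarithmically in $d/\nu$. For general systems it grows polynomially in the range of Theorem 4, whatever the algorithm.

Three limitations remain. First, Theorem 3 does not cover $Q<\kappa^2$. Applying it with $\sqrt Q$ in place of $\kappa$, under its other hypotheses, gives only $\sigma^2d/(cQ)$ there. Second, the entropy-integral bound can exceed both the minimax risk and the actual risk of least squares. Third, Theorem 1 uses Lipschitz concentration and invariance of the noise law. It does not cover the skewed entrywise noise of 1-bit matrix completion.

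## References

Agarwal A, Negahban S, Wainwright MJ (2012) Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.

arXiv:2612.48343. An exchange law and the cost of unknown angles for Douglas-Rachford projection oracles. Preprint.

Bauschke HH, Borwein JM (1996) On projection algorithms for solving convex feasibility problems. *SIAM Rev.* 38.

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Beck A, Teboulle M (2014) A fast dual proximal gradient algorithm for convex minimization and applications. *Oper. Res. Lett.* 42.

Birgé L, Massart P (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.

Celentano M, Montanari A, Wu Y (2020) The estimation error of general first order methods. *COLT*.

Chambolle A, Pock T (2015) A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.* 1.

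Chandrasekaran V, Jordan MI (2013) Computational and statistical tradeoffs via convex relaxation. *PNAS* 110.

Chen R (manuscript) Interplay between statistical accuracy and running time cost: A framework and cases.

Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S (2023) Query lower bounds for log-concave sampling. *FOCS*.

Crandall MG, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.

Davis D, Yin W (2016) Convergence rate analysis of several splitting schemes. *Splitting Methods in Communication, Imaging, Science, and Engineering* (Springer).

Deutsch F, Hundal H (1994) The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case. *Numer. Funct. Anal. Optim.* 15.

Giryes R, Eldar YC, Bronstein AM, Sapiro G (2018) Tradeoffs between convergence speed and reconstruction accuracy in inverse problems. *IEEE Trans. Signal Process.* 66.

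Hale ET, Yin W, Zhang Y (2008) Fixed-point continuation for $\ell_1$-minimization. *SIAM J. Optim.* 19.

Hoel PG, Levine A (1964) Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35.

Hütter JC, Rigollet P (2016) Optimal rates for total variation denoising. *COLT*.

Kundu A, Bach F, Bhattacharyya C (2018) Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach. *AISTATS*.

Kur G, Putterman E, Rakhlin A (2023) On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*.

Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16.

Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.

Neykov M (2023) On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

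Oymak S, Recht B, Soltanolkotabi M (2018) Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64.

Pierra G (1984) Decomposition through formalization in a product space. *Math. Programming* 28.

Plan Y, Vershynin R, Yudovina E (2017) High-dimensional estimation with geometric constraints. *Inform. Inference* 6.

Wainwright MJ (2019) *High-Dimensional Statistics* (Cambridge University Press).

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

# Proofs of Statements

We begin with the overall result, and then prove the upper bounds, the lower bounds and the corollaries. We repeatedly use the volume bound $H\le\dim(C)\log17\le3\dim(C)$.

## EC.1. Proof of Theorem 4

The upper bounds follow from Theorem 1 and Proposition 2. For the lower bounds, the assumptions give
$$\kappa\sqrt{d/\nu}\le\nu(\log d)^{-3/2}\le\nu,\qquad \nu\ge\sqrt{c_A}\,\kappa^2.$$
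The second inequality follows from $\nu^3\ge\kappa^2d\ge c_A\kappa^4\nu$.

For general systems, take $Q=\lfloor a\kappa\sqrt{d/\nu}\rfloor$ with $a=a(A)$ small. Then $Q\le a\nu$ and $Q^3\log Q\le a^3\kappa^2d$. Also $Q\ge\kappa^2$ when $c_A$ is large. Theorem 3 gives $\mathcal R_{\rm cvx}(Q)\ge\epsilon^2/(ca^2)>A\epsilon^2$.

For symmetric systems, take $Q=\lfloor(\kappa/10)\log(d/(512A\nu))\rfloor$. When $c_A$ is large, $Q\ge1$ and $Q\asymp\kappa\log(d/\nu)$. We have $Q\le\kappa\sqrt{d/\nu}\le\nu$, and therefore $Q^2\le d/\sqrt{c_A}$. Finally, $d\,e^{-10Q/\kappa}\ge512A\nu\ge512Q$. Theorem 2 gives $\mathcal R_{\rm sym}(Q)>A\epsilon^2$.

Both minimax risks are nonincreasing in $Q$, so the result follows. ∎

## EC.2. Proof of Proposition 1

Write
$$R_\ell=\mathbb E\|x_\ell-\theta\|^2,\qquad\beta_\ell=\mathbb E\|b_\ell\|^2,\qquad S=\sum_{\ell=0}^L2^{-\ell}\beta_\ell.$$
Each $F_\ell$ fixes $\theta$, because $C\subset2^\ell C$. Hence $R_0\le\dots\le R_L=\beta_L$. This proves the claim for $L\le4$, so assume $L>4$.

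The law of $b_\ell$ is $G$-invariant. Thus $\mathbb Eb_\ell\in W$, and
$$\mathbb E\langle b_\ell,v\rangle=0\quad\text{for all }v\in W^\perp.\tag{EC.1}$$

Nonexpansiveness gives $\|x_\ell-b_\ell\|\le\|x_L-b_L\|=\|\theta\|$. Expanding the square, we get
$$\|x_\ell-b_\ell-\theta\|^2\le2\langle\theta-x_\ell+b_\ell,\theta\rangle.$$
Take expectations, using (EC.1) and $\mathbb Ex_L=\theta$:
$$\mathbb E\|x_\ell-b_\ell-\theta\|^2\le\sum_{i=\ell}^{L-1}2\,\mathbb E\langle x_{i+1}-x_i,\theta\rangle.\tag{EC.2}$$

The map $F_i$ also fixes $2^i\theta$, so $\|x_i-2^i\theta\|\le\|x_{i+1}-2^i\theta\|$. Expanding both sides around $\theta$ gives
$$2(2^i-1)\langle x_{i+1}-x_i,\theta\rangle\le\|x_{i+1}-\theta\|^2-\|x_i-\theta\|^2.\tag{EC.3}$$

Let $U=\sum_{i=4}^{L-1}(R_{i+1}-R_i)/(2^i-1)$. Its terms are nonnegative. By (EC.2) and (EC.3),
$$R_\ell\le2\beta_\ell+2U\qquad(4\le\ell\le L).$$
Substituting this into the definition of $U$ gives
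$$U\le\frac{16}{15}\sum_{i=4}^{L-1}2^{-i}(2\beta_{i+1}+2U)\le\frac{64}{15}S+\frac4{15}U.$$
Hence $U\le6S$, and $R_0\le R_4\le2\beta_4+2U\le32S+12S$. ∎

## EC.3. Proof of Lemma 1

Equip $(\mathbb R^d)^J$ with the norm $\|\mathbf u\|^2=J^{-1}\sum_j\|u_j\|^2$. Let $\Pi$ be the projection onto the diagonal, and let $\mathbf P$ be the projection onto $\prod_jsC_j$. The inner loop is
$$\mathbf p^k=\mathbf P\mathbf u^k,\qquad\mathbf u^{k+1}=(2\Pi-I)(2\mathbf P-I)\mathbf u^k.$$
Its output is the common component of $\Pi\bar{\mathbf p}$, where $\bar{\mathbf p}=K^{-1}\sum_{k<K}\mathbf p^k$.

Projections and reflections are nonexpansive. They fix $(z,\dots,z)$ for $z\in sC$, and they commute with the symmetries. This proves the first three claims.

Applying $I-\Pi$ to the recursion gives
$$2(I-\Pi)\mathbf p^k=(I-\Pi)(\mathbf u^k-\mathbf u^{k+1}).$$
Sum over $k$ and use $(I-\Pi)\mathbf u^0=0$. For every $z\in sC$,
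$$\|(I-\Pi)\bar{\mathbf p}\|=\frac{\|(I-\Pi)\mathbf u^K\|}{2K}\le\frac{\|\mathbf u^K-(z,\dots,z)\|}{2K}\le\frac{\|x-z\|}{2K}.$$
Since $\bar{\mathbf p}\in\prod_jsC_j$, the left side is at least $s\Delta(T_s(x)/s)$. ∎

## EC.4. Proof of Theorem 1

By Lemma 1, Proposition 1 applies with $F_\ell=T_{2^\ell}$. We keep the notation $\beta_\ell$ and $S$.

**Step 1: one stage.** Fix $\ell<L$ and $t>0$. Let $M=\max\{2^\ell t,\|b_{\ell+1}\|\}$. Since $0\in C$, Lemma 1 gives
$$\|b_\ell\|\le M,\qquad\Delta(b_\ell/2^\ell)\le\frac{M/2^\ell}{2K}.$$
Thus $b_\ell/M\in D_K(M/2^\ell)\subset D_K(t)$.

Take a minimal deterministic cover of $D_K(t)$ with centers $v_i\in W^\perp$. Put $X_i=\langle b_\ell,v_i/\|v_i\|\rangle$, with $X_i=0$ if $v_i=0$. The vector $b_\ell$ lies within $M/4$ of one of the subspaces $\mathbb Rv_i$. Therefore
$$\|b_\ell\|^2\le\max_iX_i^2+M^2/16.$$

Each $X_i$ is a $\sigma$-Lipschitz function of $g$, and has mean zero by (EC.1). Gaussian concentration gives $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, and hence $\mathbb Ee^{X_i^2/(4\sigma^2)}\le\sqrt2$. By Jensen's inequality, $\mathbb E\max_iX_i^2\le4\sigma^2(H_K(t)+1)$. We conclude that
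$$\beta_\ell\le4\sigma^2\big(H_K(t)+1\big)+\frac{4^\ell t^2+\beta_{\ell+1}}{16}.\tag{EC.4}$$

**Step 2: choosing the scales.** Let $\tau_\ell$ be the supremum of the $t>0$ with $\sigma\sqrt{H_K(t)}\ge2^\ell t$, or zero if there is no such $t$. Letting $t\downarrow\tau_\ell$ in (EC.4) gives
$$\beta_\ell\le4\sigma^2+5\cdot4^\ell\tau_\ell^2+\beta_{\ell+1}/16.\tag{EC.5}$$

Admissibility and monotonicity imply $\sigma\sqrt{H_K(\epsilon)}\le\epsilon$, so $\tau_\ell\le\epsilon$. For $t<\tau_\ell$ we have $2^\ell t\le\sigma\sqrt{H_K(t)}$. Summing a geometric series,
$$\sum_{\ell\ge0}2^\ell\tau_\ell^2=2\int_0^\epsilon\sum_{\ell:\,t<\tau_\ell}2^\ell t\,dt\le4\sigma\int_0^\epsilon\sqrt{H_K(t)}\,dt\le4\epsilon^2.$$

**Step 3: summation.** Multiply (EC.5) by $2^{-\ell}$ and sum over $\ell<L$. Since $\beta_L=\sigma^2d$,
$$S\le2^{-L}\sigma^2d+8\sigma^2+20\epsilon^2+S/8.$$
Hence $S\le\frac87\,2^{-L}\sigma^2d+32\epsilon^2$. Proposition 1 now gives the risk bound.

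**Step 4: regular systems.** Suppose $K\ge4\kappa$ and $v\in D_K(t)$. Then $\operatorname{dist}(v,C/t)\le1/8$, and $P_{C/t}v\in B$ because $0\in C$. So a $1/8$-cover of $(C/t)\cap B$ is a $1/4$-cover of $D_K(t)$. Its centers can be projected onto $W^\perp$, which contains $C$. This proves $H_K\le H_0$.

The minimax bound follows with $K=\lceil4\kappa\rceil\le5\kappa$ and $L=\lfloor Q/K\rfloor$. ∎

## EC.5. Proof of Proposition 2

Let $p=P_Cy$ and $\delta=\|y-p\|$. We have $y-p\in\delta\,\partial\operatorname{dist}(\cdot,C)(p)$. The inequality $\operatorname{dist}(\cdot,C)\le\kappa\Delta$ is an equality at $p$, so $y-p\in\kappa\delta\,\partial\Delta(p)$. Now
$$\Delta(x)=J^{-1/2}\operatorname{dist}\Big((x,\dots,x),\prod_jC_j\Big)$$
in the standard product norm. The chain rule gives normal vectors $\lambda_j^*$ to $C_j$ at $p$ with
$$y-p=\sum_j\lambda_j^*,\qquad J\sum_j\|\lambda_j^*\|^2\le\kappa^2\delta^2.$$

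Let $h_j$ be the support function of $C_j$. Define
$$x(\lambda)=y-\sum_j\lambda_j,\qquad\Phi(\lambda)=\tfrac12\|x(\lambda)\|^2+\sum_jh_j(\lambda_j).$$
We have $h_j(\lambda_j)\ge\langle\lambda_j,p\rangle$, with equality at $\lambda_j^*$. It follows that
$$\Phi(\lambda)-\Phi(\lambda^*)\ge\tfrac12\|x(\lambda)-p\|^2.$$
The smooth part of $\Phi$ has a $J$-Lipschitz gradient, and a proximal step for the rest costs one round. FISTA started at zero satisfies
$$\Phi(\lambda^Q)-\Phi(\lambda^*)\le\frac{2J\|\lambda^*\|^2}{(Q+1)^2}$$
(Beck and Teboulle 2009, Theorem 4.4). This proves the first claim.

Since $\mathbb E\delta^2\le\sigma^2d$, it remains to bound the risk of $P_Cy$. Covers of convex sets can be centered in those sets. Iterating local covers therefore gives
$$\log N\big((C-\theta)\cap\epsilon B,\,8^{-i}\epsilon\big)\le\sum_{j<i}H(8^{-j}\epsilon).$$
Dudley's bound and (1) then give
$$\sigma\,\omega\big((C-\theta)\cap\epsilon B\big)\le c\sigma\sum_{j\ge0}8^{-j}\epsilon\sqrt{H(8^{-j}\epsilon)}\le c\epsilon^2.$$
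For convex $C$, this localized width bound implies $\mathbb E\|P_Cy-\theta\|^2\le c(\epsilon^2+\sigma^2)$ (Wainwright 2019, Theorem 13.5). ∎

## EC.6. Proof of Theorem 2

By scaling, take $\sigma=1$. We use a random instance, so we may fix the algorithm's random seed.

**Step 1: construction.** Let $\mu=4/\kappa^2$. Let $\xi_0,\dots,\xi_Q$ be the extremal points of the degree-$Q$ Chebyshev polynomial of $[\mu,1]$. Every polynomial $f$ of degree at most $Q$ satisfies $f(0)=\sum_a\ell_af(\xi_a)$, where the $\ell_a$ are the Lagrange weights.

These weights alternate in sign. Hence $\Lambda=\sum_a|\ell_a|$ is the absolute value of the Chebyshev polynomial at zero, and
$$\Lambda\le\Big(\frac{1+\sqrt\mu}{1-\sqrt\mu}\Big)^Q\le e^{5Q/\kappa}.$$
With $\pi_a=|\ell_a|/\Lambda$, the Cauchy–Schwarz inequality gives
$$f(0)^2\le\Lambda^2\sum_a\pi_af(\xi_a)^2.\tag{EC.6}$$

Put $n=2Q+2$ and $n_a=\lceil\pi_ad/4\rceil+32n$. Since $d\ge c_0Q^2$, we can decompose $\mathbb R^d$ orthogonally into a line $\mathbb Ru$ with $\|u\|=1$, then $n_a$ planes of type $a$ for each $a$, and a remainder.

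Define projections $P_1,P_2$ as follows. Both fix $u$ and vanish on the remainder. In a plane of type $a$, they project onto $(1,0)$ and $(\cos\phi_a,\sin\phi_a)$, respectively. Here $\phi_a\in(0,\pi/2]$ and $\sin^2\phi_a=\xi_a$.

The two ranges meet in $\mathbb Ru$. In a plane of type $a$, the smallest eigenvalue of $I-(P_1+P_2)/2$ is $\sin^2(\phi_a/2)\ge\mu/4$. So the pair is $\kappa$-regular.

Let $\rho^2=d\,e^{-10Q/\kappa}/128$, so that $\rho^2\ge n$. Let $z_0=\rho u+g$. For a Haar orthogonal matrix $O$, the instance is
$$C_j=O\operatorname{range}(P_j),\qquad\theta=\rho Ou,\qquad y=Oz_0.$$

**Step 2: what the algorithm can reach.** We reveal $O$ gradually on a subspace $V$, starting from $V=\mathbb Rz_0$. Given everything revealed so far, $O$ is uniform among the orthogonal maps with the revealed restriction to $V$.

Consider a query $q$. If its component orthogonal to $OV$ is nonzero, the normalized preimage of that component is uniform on the unit sphere of $V^\perp$. We can generate it by projecting a new independent standard Gaussian vector $z$ onto $V^\perp$ and normalizing. In either case, $O^{-1}q\in V+\mathbb Rz$.

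In each round, first reveal the preimages of both queries in this way. Then reveal $O$ on the two vectors $P_jO^{-1}q_j$, which gives the answers. Add all four vectors to $V$. Treat the output as one more query.

By induction,
$$x:=O^{-1}\hat\theta=\sum_{s=0}^{n-1}\Psi_s(P_1,P_2)z_s.\tag{EC.7}$$
Here $z_1,\dots,z_{n-1}$ are standard Gaussian vectors, independent of each other and of $z_0$. The $\Psi_s$ are random noncommutative polynomials of degree at most $Q$.

**Step 3: such vectors are far from the signal.** Consider a word in $P_1,P_2$ on a plane with angle $\phi$. Its upper left entry is $(\cos^2\phi)^i$, where $i$ is the number of runs of $P_2$ in the word. So the upper left entry of $\Psi_s$ is $f_s(\sin^2\phi)$, for a polynomial $f_s$ of degree at most $Q$. Moreover, $\Psi_su=f_s(0)u$.

The coordinates of $z_0,\dots,z_{n-1}$ in the planes of type $a$ form a $2n\times n_a$ standard Gaussian matrix. Its least singular value is below $\sqrt{n_a}-\sqrt{2n}-t$ with probability at most $e^{-t^2/2}$ (Wainwright 2019, Theorem 6.1). Take $t=\sqrt{n_a}/4$. All these singular values are then at least $\sqrt{n_a}/2$, except with probability $(Q+1)e^{-n}<0.04$.

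By Markov's inequality, $\sum_s\langle z_s,u\rangle^2\le4(\rho^2+n)\le8\rho^2$ with probability at least $3/4$.

On both events, the following holds for every vector of the form (EC.7). Let $x_\perp$ be its component orthogonal to $u$. The singular value bounds and (EC.6) give
$$\|x_\perp\|^2\ge\sum_a\frac{n_a}4\sum_sf_s(\xi_a)^2\ge\frac d{16\Lambda^2}\sum_sf_s(0)^2.$$
Therefore
$$\langle x,u\rangle^2\le8\rho^2\sum_sf_s(0)^2\le\|x_\perp\|^2.$$
This implies $\|x-\rho u\|^2\ge\rho^2/2$. The average risk is thus at least $0.7\rho^2/2\ge\rho^2/3$, and some $O$ attains this bound.

Finally, $H\le3$ for a line, so every $\epsilon\ge2\sigma$ is admissible. ∎

## EC.7. Proof of Theorem 3

Again take $\sigma=1$ and fix the random seed. Put
$$k=2Q,\qquad\eta=\frac{\kappa}{80k^{3/2}},\qquad r_l=5\eta(k-l).$$
Since $Q\ge\kappa^2$, we have $\eta k\le1/80$.

### EC.7.1. Construction and Regularity

Let $e_1,\dots,e_k,f_1,\dots,f_k$ be orthonormal, and let $E_m=\operatorname{span}\{e_l,f_l:l\le m\}$. Define $v_0=0$ and
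$$v_l=e_1+\dots+e_l,\qquad w_l^\pm=v_{l-1}+2v_l\pm f_l,$$
$$\Xi_m=\{\xi\in B:\ |\langle\xi,e_l\rangle|\le\eta\text{ and }|\langle\xi,f_l\rangle|\le\eta\text{ for all }l\le m\}.$$
For $1\le m\le k$, let $\Gamma_m^\pm$ consist of the points
$$\sum_{l\le m}(\gamma_lv_l+\alpha_lw_l^\pm)+\varrho\xi,\qquad\gamma_l,\alpha_l\ge0,\quad\varrho=\sum_{l\le m}\alpha_lr_l,\quad\xi\in\Xi_m.\tag{EC.8}$$
This is the convex cone generated by the points $v_l$ and the sets $w_l^\pm+r_l\Xi_m$, for $l\le m$. It is closed, since the generators form a compact set on which $\langle\cdot,e_1\rangle\ge1$.

Take $C_1=\Gamma_k^+$ and $C_2=\Gamma_k^-$. Let $z\in C_1$ have coefficients $\alpha,\varrho$, and let $z'\in C_2$ have coefficients $\alpha',\varrho'$. With $f=\sum_lf_l$,
$$\langle z,f\rangle\ge\|\alpha\|_1-k\eta\varrho\ge(1-5\eta^2k^2)\|\alpha\|_1\ge\tfrac12\|\alpha\|_1.$$
Similarly, $\langle z',f\rangle\le-\frac12\|\alpha'\|_1$. It follows that $C=\operatorname{cone}(v_1,\dots,v_k)$, which has dimension $2Q$.

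Now let $z$ and $z'$ be the projections of a point $x$ onto $C_1$ and $C_2$. Then $\delta=\|z-z'\|\le2\Delta(x)$. The two inequalities above give
$$\|\alpha\|_1+\|\alpha'\|_1\le2\sqrt k\,\delta,\qquad\varrho+\varrho'\le10\eta k^{3/2}\delta.$$
Comparing the $f_l$-coordinates of $z$ and $z'$ gives $\|\alpha\|\le\|\alpha+\alpha'\|\le\delta+\varrho+\varrho'$. Hence
$$\operatorname{dist}(x,C)\le\sqrt2\,\Delta(x)+\|\alpha\|+\varrho\le(4+40\eta k^{3/2})\Delta(x)\le\kappa\Delta(x).$$
So the pair is $\kappa$-regular.

### EC.7.2. One Round Reveals One Link

**LEMMA EC.1.** *Let $1\le m\le k$, and let $q_\perp$ be the component of $q$ orthogonal to $E_m$. Suppose that $|\langle q,e_l\rangle|$ and $|\langle q,f_l\rangle|$ are at most $h:=\eta\|q_\perp\|/3$ for all $l\ge m$. Then $P_{\Gamma_k^\pm}q=P_{\Gamma_m^\pm}q$.*

*Proof.* It suffices to treat the plus sign, which we omit. Write $p=P_{\Gamma_m}q=v+\varrho\xi$ as in (EC.8), with $v\in E_m$. Put
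$$\lambda=q-p,\qquad M=\max_{\xi'\in\Xi_m}\langle\lambda,\xi'\rangle\ge\|\lambda_\perp\|.$$
The optimality conditions for projection onto a cone give $\langle\lambda,p\rangle=0$ and
$$\langle\lambda,v_l\rangle\le0,\qquad\langle\lambda,w_l\rangle\le-r_lM\qquad(l\le m).\tag{EC.9}$$
We will show that $p\in\Gamma_k$ and that (EC.9) also holds for $l>m$. Since $\Xi_k\subset\Xi_m$, this puts $\lambda$ in the polar cone of $\Gamma_k$ and proves the lemma.

The point $\varrho\xi$ is the projection of $u=q-v$ onto $\varrho\Xi_m$. Introduce a Lagrange multiplier for the ball constraint. It shows that, for some $s\in[0,1]$, the point $\varrho\xi$ equals $su$ with its $2m$ coordinates in $E_m$ clipped to $[-\eta\varrho,\eta\varrho]$. If $\varrho=0$, take $s=0$. Consequently,
$$s\|q_\perp\|\le\varrho,\qquad\lambda_\perp=(1-s)q_\perp.$$

For $l>m$, the $e_l$- and $f_l$-coordinates of $\varrho\xi$ are thus at most $sh\le\eta\varrho$ in absolute value. So $p\in\Gamma_k$. Likewise,
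$$|\langle\lambda,e_l\rangle|\le\eta M,\qquad|\langle\lambda,f_l\rangle|\le\eta M\qquad(l>m).\tag{EC.10}$$

Each coordinate of $\lambda$ in $E_m$ is obtained from the corresponding coordinate of $u$ by the nondecreasing function
$$\psi(t)=t-\operatorname{clip}_{[-\eta\varrho,\eta\varrho]}(st).$$
For $|t|\le3h$ there is no clipping, so $|\psi(t)|\le3(1-s)h\le\eta M$. The two coordinates of interest are
$$\langle u,e_m\rangle=\langle q,e_m\rangle-\gamma_m-2\alpha_m,\qquad\langle u,f_m\rangle=\langle q,f_m\rangle-\alpha_m.$$
If $\alpha_m\ge2h$, the first is at most the second. Otherwise, the first is at most $h$ and the second is at least $-3h$. In both cases,
$$\langle\lambda,e_m\rangle\le\langle\lambda,f_m\rangle+2\eta M.$$

Since $3v_m=w_m+e_m-f_m$, (EC.9) now gives
$$3\langle\lambda,v_m\rangle\le-(r_m-2\eta)M.$$
For $l>m$, (EC.10) shows that both $3\langle\lambda,v_l\rangle$ and $\langle\lambda,w_l\rangle$ are at most
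$$3\langle\lambda,v_m\rangle+3(l-m)\eta M\le-\big(r_m-5(l-m)\eta\big)M=-r_lM.$$
This is (EC.9) for $l>m$. ∎

### EC.7.3. The Data Do Not Reveal the Remaining Links

Draw the orthonormal frame uniformly at random, and put
$$\theta=t\,v_k,\qquad t=\eta\sqrt d/48.$$
The hypotheses give $t^2\ge c_0(\log Q)/c$ and $d\ge c_0Q^2$.

Consider a modified run in which round $m$ is answered with the projections onto $\Gamma_m^\pm$. Treat the output as a query of round $Q+1$. In this run, a query $q$ of round $m$ is a function of $y$ and $(e_l,f_l)_{l<m}$.

Condition on those variables, and let primes denote components orthogonal to $E_{m-1}$. The rest of the frame has density proportional to $\exp(t\langle y,\sum_{l\ge m}e_l\rangle)$ with respect to the uniform law. Its law is therefore invariant under rotations that fix $y$ and every point of $E_{m-1}$.

Let $a$ be one of $e_l,f_l$ with $l\ge m$. Its component orthogonal to $y'$ has norm at most one. That component is spherically symmetric in a subspace of dimension at least $d/2$. By concentration on the sphere,
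$$|\langle q,a\rangle|\le\Big(\frac{|\langle y,a\rangle|}{\|y'\|}+\frac{4t}{\sqrt d}\Big)\|q'\|\tag{EC.11}$$
except with probability $2e^{-4t^2}$.

Except with probability $4ke^{-t^2/2}$, all $2k$ frame coordinates of $g$ are at most $t$ in absolute value. Then $|\langle y,a\rangle|\le2t$ for every frame vector $a$. Also, $\|y'\|\ge\|P_{E_k^\perp}g\|\ge\sqrt d/2$ in all rounds, except with probability $e^{-d/c}$.

There are at most $2k(2Q+1)$ pairs $(q,a)$. For large $c_0$, a union bound shows that with probability at least $1/2$, all these pairs satisfy
$$|\langle q,a\rangle|\le\frac{8t}{\sqrt d}\|q'\|=\frac\eta6\|q'\|.\tag{EC.12}$$

On this event, $\|q_\perp\|^2\ge(1-\eta^2/18)\|q'\|^2\ge\|q'\|^2/4$. Lemma EC.1 therefore applies to every query. By induction, the modified run coincides with the true run.

Finally, apply (EC.12) to the output. Here $\theta'=t\sum_{l>Q}e_l$ and $\|\theta'\|^2=t^2Q$, so
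$$|\langle\hat\theta',\theta'\rangle|\le\frac{\eta\sqrt Q}6\|\hat\theta'\|\|\theta'\|\le\tfrac12\|\hat\theta'\|\|\theta'\|.$$
Hence $\|\hat\theta-\theta\|^2\ge\frac34t^2Q$ with probability at least $1/2$. Since $t^2Q=d\kappa^2/(cQ^2)$, some frame gives the claimed risk.

We have $H\le3k=6Q$, so $\epsilon$ is admissible when $\epsilon^2\ge6\sigma^2Q$. The number of queries per round entered only through the union bound, which justifies Remark 5. ∎

## EC.8. Proofs of the Corollaries

**Corollary 1.** Sudakov's inequality gives $t\sqrt{H_0(t)}\le c\,\omega(C\cap tB)$. Thus $\sigma\sqrt{H_0(t)}\le c\min\{\sigma\sqrt d,\epsilon_*^2/t\}$ for $t\le\epsilon_*$. By monotonicity, $\sigma\sqrt{H_0(t)}\le c\epsilon_*$ for $t\ge\epsilon_*$. Therefore
$$\sigma\int_0^\epsilon\sqrt{H_0(t)}\,dt\le c\epsilon_*^2\log\big(e+\sigma^2d/\epsilon_*^2\big)+c\epsilon_*\epsilon.$$
So a constant multiple of $\epsilon_*\log^{1/2}(e+\sigma^2d/\epsilon_*^2)$ is admissible for $H_0$. Apply Theorem 1. ∎

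**Corollary 2.** Symmetry holds with $G=\{\pm I\}$. By Lagrange duality, $P_{C_j}x$ applies one common one-dimensional total variation proximal map to every line in direction $j$.

That map preserves sums. It also preserves order, because total variation is submodular. A map with these two properties is $\ell_1$-nonexpansive (Crandall and Tartar 1980). Hence $P_{C_j}$ maps $C_i$ into itself for $i\ne j$, and $P_{C_J}\cdots P_{C_1}x\in C$. By Euclidean nonexpansiveness and induction,
$$\|x-P_{C_J}\cdots P_{C_1}x\|\le\sum_j\operatorname{dist}(x,C_j)\le J\Delta(x).$$
So the system is $J$-regular.

Hütter and Rigollet (2016) show that the columns of the pseudoinverse of the grid difference operator have norm at most $c_J\sqrt{\log d}$. Split each array into its mean and the remainder. Hölder's inequality then gives $\omega(C\cap tB)\le t+c_Ja\log d$. Corollary 1 applies with $\epsilon_*^2=c_J(\sigma^2+\sigma a\log d)$.

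For $\sigma\le a\le\sigma d$, the set $C$ contains a cube of side $\sigma/2$ and dimension $\lfloor a/\sigma\rfloor$. Its minimax risk is therefore at least $\sigma a/c$. ∎

**Corollary 3.** If $\theta=0$, then $z\sim N(0,I/n)$ and Theorem 1 applies directly. Otherwise, let $u=\theta/\|\theta\|$. The components of the $a_i$ orthogonal to $u$ are independent of the signs and of the $\langle a_i,u\rangle$. So we can write
$$z=\zeta u+n^{-1/2}(I-uu^\top)g,$$
where $g$ is standard Gaussian and independent of $\zeta=n^{-1}\sum_iY_i\langle a_i,u\rangle$.

Since $(\mathbb E\zeta)u=\mu\theta$ and $\operatorname{Var}\zeta\le1/n$,
$$\mathbb E\|z-(\mu\theta+n^{-1/2}g)\|^2\le2/n.$$
We have $\mu\theta\in C$, and the estimator is nonexpansive in its input. Its risk is therefore at most $4/n$ plus twice the bound of Theorem 1 with $\sigma=n^{-1/2}$. Since $1/n\le\epsilon^2$, the claim follows. ∎
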